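\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\Proj}{\operatorname{Proj}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\def\bx{{\mathbf{x}}}
\def\bbR{{\mathbb{R}}}
\def\cB{\mathcal{B}}
\def\cL{\mathcal{L}}

\begin{document}

\title{A Short Proof of the Path-Length Bounds on Dynamic Regret and Constraint Violations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit online convex optimization with time-varying losses and constraints that are smooth and strongly convex, where the feasible set is seen only inside a small ball around the current action. A theorem of Vaze states that a projected gradient algorithm keeps both the dynamic regret and the constraint violation within the order of the path-length of the optimizers. We give a short, self-contained proof from one observation: either the ball does not obstruct the direction of the optimizer, and the usual gradient estimate applies, or it does, and a non-acute angle gives the progress directly. The proof needs no further assumptions and retains the order of dependence on the radius of the ball. Two planar examples show that an explicit constant and one step size in the original statement have to be corrected.
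\end{abstract}

\section{Introduction}
In online convex optimization (OCO), an algorithm commits to an action $a_t$ before it learns anything about the loss $f_t$ of slot $t$. Dynamic regret, introduced in \cite{zinkevich}, compares its total loss with that of a moving benchmark. When the benchmark is the sequence $\bx^\star$ of per-slot optimizers $x_t^\star$, the difficulty of an instance is measured by the path-length
$$V_{\bx^\star}=\sum_{t=2}^T\|x_t^\star-x_{t-1}^\star\|.$$
For smooth and strongly convex losses on a fixed set, projected gradient descent has dynamic regret $O(1+V_{\bx^\star})$, because each step shrinks the distance to $x_t^\star$ by a constant factor \cite{mokhtari}.

In constrained OCO, each slot also brings a constraint $g_t(x)\le 0$, which is unknown when $a_t$ is chosen. For convex functions, bounds on the dynamic regret and the violation that grow with the horizon $T$ are given in \cite{cao,liu,supantha}. Vaze \cite{vaze} considers smooth and strongly convex $f_t,g_t$, and lets the algorithm see the part of the feasible set that is within a fixed distance $d>0$ of $a_t$. The main result there, \cite[Theorem 2]{vaze}, bounds both quantities by $O(V_{\bx^\star})$, up to an additive term for the initial error.

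The only proof of this result that we know is the original one. It imports the contraction lemma of \cite{mokhtari} and extends it to non-optimal comparison points. It then proves three further lemmas, one for each sign of $g_t(a_t)$, using nested subcases and auxiliary convex hulls. The difficulty is that the algorithm projects onto a small set that need not contain $x_t^\star$, so the projection inequality cannot be tested at $x_t^\star$.

Our starting point is that the projection inequality needs only the \emph{direction} from the projected point $p$ to $x_t^\star$. If a short move in this direction stays in the ball, the usual computation goes through as if there were no ball. If it does not, then $p$ is on the sphere and the triangle $a_t,p,x_t^\star$ is not acute at $p$, so the squared distance to $x_t^\star$ has dropped by $d^2$.

Our contributions.
\begin{itemize}
\item We derive the contraction and the regret and violation bounds of \cite{vaze} from one elementary lemma, which covers every branch of the algorithm. The bounds hold for all $d>0$, and their constants are $O(1/d)$ as $d\to0$, as claimed in \cite{vaze}.
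\item We show that two details of \cite{vaze} fail as printed: the explicit contraction factor, and one step size of the pseudo code, which differs from the step size analysed there. Remarks \ref{rem:alg} and \ref{rem:const} state the corrections. The counterexamples, in Section \ref{sec:examples}, play no part in the proof.
\end{itemize}

Notation: Norms are Euclidean, and $\cB(a,\rho)$ is the closed ball with center $a$ and radius $\rho\in(0,\infty]$. For a nonempty closed convex set $S$, the point $p=\Proj(z,S)$ of $S$ nearest to $z$ satisfies
\begin{equation}\label{eq:proj}
\ip{z-p}{y-p}\le 0,\quad\text{and hence}\quad \|p-y\|\le\|z-y\|,\qquad\text{for all } y\in S.
\end{equation}

\section{System Model}
We use the model of \cite{vaze}, writing $d$ for its parameter $\textsf{dist}$. The functions $f_t,g_t$, $1\le t\le T$, are defined on a compact convex set $\chi\subset\bbR^n$ of diameter $D$. Each $h\in\{f_t,g_t\}$ is $\cL_h$-Lipschitz and $\nu_h$-strongly convex, and its gradient is $L_h$-Lipschitz and has norm at most $G$. The constants $\cL_f,\cL_g$, $0<\nu_f\le L_f$ and $0<\nu_g\le L_g$ do not depend on $t$. In particular,
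\begin{equation}\label{eq:sandwich}
\frac{\nu_h}{2}\|y-x\|^2\ \le\ h(y)-h(x)-\ip{\nabla h(x)}{y-x}\ \le\ \frac{L_h}{2}\|y-x\|^2,\qquad x,y\in\chi.
\end{equation}
Put $\nu=\min\{\nu_f,\nu_g\}$. The feasible set $\chi_t=\{x\in\chi: g_t(x)\le0\}$ is nonempty, and $x_t^\star$ minimizes $f_t$ over it.

Information structure: Having played $a_t$, the algorithm learns the value $g_t(a_t)$, the possibly empty set $\chi_t(a_t)=\chi_t\cap\cB(a_t,d)$, and the gradients of $f_t,g_t$ at one point that it selects.

The dynamic regret and the constraint violation penalty are
$$R_d(\bx^\star)=\sum_{t=1}^T|f_t(a_t)-f_t(x_t^\star)|,\qquad P_g(\bx^\star)=\sum_{t=1}^T|g_t(a_t)-g_t(x_t^\star)|.$$
We bound them for every sequence of functions, so the adversary may be adaptive.

\section{Algorithm}
Algorithm \ref{alg} restates the algorithm of \cite{vaze}. We abbreviate
$$\delta_t=\frac{|g_t(a_t)|}{2\cL_g},\qquad \textsc{Step}(h,\eta)=\Proj\big(a_t-\eta\nabla h(a_t),\chi\big),$$
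and read a positive number divided by zero as $\infty$. Branch (i) is the original step over the ball $\cB(a_t,\delta_t)$, with the projection onto that ball written out. Branch (iv) merges the three original branches that optimize over $\chi_t(a_t)$; there $b=a_t$ whenever $a_t$ is feasible.

\begin{algorithm}
\caption{The algorithm of \cite{vaze} (see Remark \ref{rem:alg})}\label{alg}
\begin{algorithmic}[1]
\State Input $L_f,L_g,\cL_g,\chi$, $d>0$, $0<\alpha\le1$, and any $a_1\in\chi$
\For{$t=1,\dots,T$}
\If{$g_t(a_t)<0$ and $\delta_t\ge d$} \Comment{branch (i)}
\State $a_{t+1}=\textsc{Step}\big(f_t,\ \alpha\min\{1/(2L_f),\ \delta_t/\|\nabla f_t(a_t)\|\}\big)$
\ElsIf{$g_t(a_t)>0$ and $\delta_t\ge\|\nabla g_t(a_t)\|/L_g$} \Comment{branch (ii)}
\State $a_{t+1}=\textsc{Step}\big(g_t,\ \alpha/L_g\big)$
\ElsIf{$\chi_t(a_t)=\emptyset$} \Comment{branch (iii)}
\State $a_{t+1}=\textsc{Step}\big(g_t,\ \min\{\alpha d/\|\nabla g_t(a_t)\|,\ 1/L_g\}\big)$
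\Else \Comment{branch (iv)}
\State $b=\Proj(a_t,\chi_t(a_t))$, \quad $p=\Proj\big(b-\nabla f_t(b)/(2L_f),\ \chi_t(a_t)\big)$
\State $a_{t+1}=(1-\alpha)b+\alpha p$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{rem}\label{rem:alg}
Algorithm \ref{alg} departs from the pseudo code printed in \cite{vaze} in three places.
\begin{enumerate}
\item That pseudo code passes $1/(2L_f)$ to a subroutine that expects the inverse of the step size. We take the step size to be $1/(2L_f)$, as the proofs in \cite{vaze} do.
\item The projection in \textsc{Step} acts only if the printed action would leave $\chi$, the domain of the functions.
\item In branch (iii) we cap the printed step size $\alpha d/\|\nabla g_t(a_t)\|$ at $1/L_g$. Without a cap, the regret can be linear in $T$ while $V_{\bx^\star}=0$ (Example 2). The proof in \cite{vaze} itself analyses the shorter step size $\alpha/\max\{G/d,L_g\}$, and our proof applies unchanged to that choice. It also covers the printed step size when $\alpha\le\nu_g/(2L_g)$, since the cap is then inactive. Indeed, in this branch $g_t(x_t^\star)<g_t(a_t)$ and $\|a_t-x_t^\star\|>d$, so \eqref{eq:sandwich} gives $\|\nabla g_t(a_t)\|>\nu_gd/2$.
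\end{enumerate}
\end{rem}

\begin{theorem}\label{thm1}
For every $d>0$ and $0<\alpha\le1$, Algorithm \ref{alg} satisfies, in each slot $t$,
$$\|a_{t+1}-x_t^\star\|\le c\,\|a_t-x_t^\star\|,\qquad\text{where}\quad c=(1-\alpha\gamma)^{1/2}<1,\quad \gamma=\min\left\{\frac{\nu_f}{2L_f},\ \frac{\nu_g}{L_g},\ \frac{\nu d}{4G}\right\}.$$
\end{theorem}

The main theorem follows by summation.

\begin{theorem}\label{thm2}
For every $d>0$ and $0<\alpha\le1$, Algorithm \ref{alg} satisfies both
$$R_d(\bx^\star)\le\frac{2\cL_f}{\alpha\gamma}\big(\|a_1-x_1^\star\|+V_{\bx^\star}\big)\qquad\text{and}\qquad P_g(\bx^\star)\le\frac{2\cL_g}{\alpha\gamma}\big(\|a_1-x_1^\star\|+V_{\bx^\star}\big).$$
\end{theorem}

\begin{rem}\label{rem:const}
Theorem \ref{thm2} is the $O(V_{\bx^\star})$ bound of \cite[Theorem 2]{vaze}, where the unavoidable initial error $\|a_1-x_1^\star\|\le D$ is absorbed in the $O(\cdot)$. In \cite[Theorem 1]{vaze} the contraction factor is given as $\max\{c_2,c_3,c_4,c_5\}$, with
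\begin{equation}\label{eq:old}
c_2^2=1-\frac{\alpha\nu_f}{2L_f},\qquad c_3=\frac{D+\alpha d}{D+d},\qquad c_4^2=1-\frac{\alpha\nu_g}{L_g},\qquad c_5^2=1-\frac{\alpha\nu_g}{\max\{G/d,L_g\}}.
\end{equation}
That value is too small in general (Example 1). Our factor keeps $c_2$ and $c_4$ and replaces the two terms that involve $d$. As $d\to0$, both $1/(1-c)$ and $1/(1-c_5)$ have order $1/d$. The strict inequality stated in \cite{vaze} holds with any factor larger than $c$, except when $a_t=x_t^\star$ and both sides vanish.
\end{rem}

\begin{proof}[Proof of Theorem \ref{thm2}]
This step is the same as in \cite{mokhtari,vaze}. Let $r_t=\|a_t-x_t^\star\|$. By Theorem \ref{thm1}, $r_{t+1}\le cr_t+\|x_{t+1}^\star-x_t^\star\|$, and summing gives $(1-c)\sum_{t=1}^Tr_t\le r_1+V_{\bx^\star}$. Now use $1-c\ge\alpha\gamma/2$ and the Lipschitz property of $f_t$ and $g_t$.
\end{proof}

Theorem \ref{thm1} rests on Lemma \ref{lem:main} below, and both of its alternatives have precedents. Alternative (A) is the standard projected gradient estimate, as in \cite[Proposition 2]{mokhtari}. Its use at a non-optimal comparison point, to handle the steps along $-\nabla g_t$, is due to \cite{vaze}. Alternative (B), a decrease by the squared radius, is known for minimization over a ball \cite{bpm} and for minimization of a linearized objective over a ball \cite[Theorem 3.1]{broxgd}, \cite[Theorem 3.1]{qian}. The closest argument that we know is in \cite{qian}, where each step either makes this decrease or ends with a small objective gap. In those works the ball is centered at a feasible point, from which the step is taken. Here the center may be infeasible and the step may start elsewhere, which is what lets one lemma serve for every sign of $g_t(a_t)$. We use none of these results, only \eqref{eq:proj} and \eqref{eq:sandwich}.

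\begin{lemma}\label{lem:main}
Let $h$ satisfy \eqref{eq:sandwich} and let $0<\eta\le1/L_h$. Let $K\subseteq\chi$ be closed and convex, and let
$$I=K\cap\cB(a,\rho),\qquad b\in I,\qquad p=\Proj(b-\eta\nabla h(b),I).$$
Then every $x\in K$ with $h(x)\le h(p)$ satisfies at least one of
\begin{align*}
\text{(A)}\quad&\|p-x\|^2\le(1-\eta\nu_h)\|b-x\|^2,\\
\text{(B)}\quad&\|p-x\|^2\le\|a-x\|^2-\rho^2\quad\text{and}\quad\|p-a\|=\rho.
\end{align*}
In particular, (A) holds if $\rho=\infty$.
\end{lemma}

\begin{proof}
If $\|p-a\|=\rho$ and $\ip{p-a}{x-p}\ge0$, then expanding $\|(x-p)+(p-a)\|^2$ gives (B). Otherwise, for small $\varepsilon>0$ the point $p+\varepsilon(x-p)$ lies in the ball, and hence in $I$. Testing \eqref{eq:proj} at this point gives $\eta\ip{\nabla h(b)}{x-p}\ge\ip{b-p}{x-p}$. Bounding $h(x)$ from below and $h(p)$ from above by \eqref{eq:sandwich} at $b$, we get
\begin{align*}
0\ \ge\ 2\eta\big(h(x)-h(p)\big)&\ \ge\ 2\ip{b-p}{x-p}+\eta\nu_h\|b-x\|^2-\|b-p\|^2\\
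&\ =\ \|p-x\|^2-(1-\eta\nu_h)\|b-x\|^2.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Every action lies in $\chi$ by construction. Write $a=a_t$, $x=x_t^\star$, $f=f_t$, $g=g_t$ and $r=\|a-x\|$.

\emph{Branches (i)--(iii).} Here $a_{t+1}=\textsc{Step}(h,\eta)$ with $\eta\le1/L_h$, and $\|\nabla h(a)\|\le G$ gives $\eta\nu_h\ge\alpha\gamma$. The step is too short to change the sign of $g$. Its length is at most $\delta_t$ in (i) and (ii), and in (iii) it is at most $d$ while no feasible point is that close to $a$. Thus in (i) the new action is feasible and $f(x)\le f(a_{t+1})$, and in (ii) and (iii) we have $g(x)\le0<g(a_{t+1})$. Lemma \ref{lem:main} with $K=\chi$, $b=a$ and $\rho=\infty$ gives $\|a_{t+1}-x\|^2\le(1-\alpha\gamma)r^2$.

\emph{Branch (iv).} The ball $\cB(a,d)$ meets $\chi_t$, so it contains the point of $\chi_t$ nearest to $a$. Hence $b=\Proj(a,\chi_t)$, and
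\begin{equation}\label{eq:b}
\|b-y\|\le\|a-y\|\qquad\text{for all } y\in\chi_t.
\end{equation}
Let $\Phi(y)=\|a-y\|^2-\|p-y\|^2$, which is an affine function of $y$. By convexity and \eqref{eq:b},
$$\|a_{t+1}-x\|^2\le(1-\alpha)\|b-x\|^2+\alpha\|p-x\|^2\le r^2-\alpha\Phi(x),$$
so it suffices to show that $\Phi(x)\ge\gamma r^2$. Since $p$ is feasible, $f(x)\le f(p)$, and Lemma \ref{lem:main} applies with $h=f$, $K=\chi_t$ and $\rho=d$. Under (A), $\Phi(x)\ge\nu_fr^2/(2L_f)$ by \eqref{eq:b}, as required. Under (B), $\|p-a\|=d$ and $\Phi(x)\ge d^2$.

As $r\le D$, this is already a contraction by a constant factor, which is all that the $O(V_{\bx^\star})$ bounds need. The rest of the proof improves $d^2$ to a multiple of $d$ under (B). Put $\theta=2Gd/(\nu r^2)$. We claim that
$$\Phi(x)\ge\frac{d^2}{2\theta}=\frac{\nu d}{4G}\,r^2.$$
If $\theta\ge1/2$, this follows from $\Phi(x)\ge d^2$. Otherwise let $y=(1-\theta)a+\theta x\in\chi$. For $h\in\{f,g\}$, strong convexity, $\theta\nu r^2/2=Gd$ and $h(a)-Gd\le h(p)$ give
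$$h(y)\le(1-\theta)\big(h(a)-\theta\nu r^2/2\big)+\theta h(x)\le(1-\theta)h(p)+\theta h(x).$$
So $g(y)\le0$ and $f(y)\le f(p)$, and Lemma \ref{lem:main} applies to $y$ as well. In view of \eqref{eq:b}, either alternative gives
$$0\le\Phi(y)=\theta\Phi(x)+(1-\theta)\Phi(a)=\theta\Phi(x)-(1-\theta)d^2.$$
Since $1-\theta>1/2$, the claim follows.
\end{proof}

\section{Conclusions}
The path-length bounds of \cite{vaze} follow from one property of a gradient step confined to a ball: it either contracts as usual or gains the squared radius. Taken alone, this gives constants of order $1/d^2$. Applying it once more, at a point between the action and the optimizer, gives constants of order $1/d$. The argument uses no multipliers and does not require the feasible sets to have interior points.

\section{Examples for Remarks \ref{rem:alg} and \ref{rem:const}}\label{sec:examples}
Both examples use $R=\sqrt{101}$, $\chi=\cB(0,R)\subset\bbR^2$, $a_1=(10,1)$, $\alpha=1/2$ and the quadratic
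$$q(u,v)=\tfrac12\big(u^2/100+v^2\big).$$
In both, the assumptions hold with $L_f=L_g=1$ and $\cL_f=\cL_g=G=R$. We have $q(a_1)=1$ and $\nabla q(a_1)=(R/10)w$, where $w=(1,10)/R$ is a unit vector, and
\begin{equation}\label{eq:line}
\|a_1-sw\|^2=101-40s/R+s^2.
\end{equation}

\emph{Example 1 (the factor in \eqref{eq:old} is too small).} Take $f_1=q$, $g_1(x)=(\|x\|^2-101)/2$ and $d=0.1$. Then $\nu_f=0.01$, $\nu_g=1$, $\chi_1=\chi$, $D=2R$ and $x_1^\star=0$. Since $g_1(a_1)=0$, branch (iv) is used with $b=a_1$. The projection of $z=a_1-(R/20)w$ onto $\cB(a_1,d)$ is $a_1-0.1w$, which lies in $\chi$ by \eqref{eq:line} and therefore equals $p$. So $a_2=a_1-0.05w$, and
$$\|a_2\|^2/\|a_1\|^2>100.8/101>0.998.$$
On the other hand, $c_2^2=0.9975$, and $c_3^2,c_4^2,c_5^2$ are all below $0.996$. The step of \cite[Lemmas 5 and 6]{vaze} that fails is the assertion that $p$ is also the projection of $z$ onto the triangle with vertices $a_1,p,x_1^\star$. Here $\ip{z-p}{x_1^\star-p}>0$, so \eqref{eq:proj} rules this out.

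\emph{Example 2 (branch (iii) needs a cap).} Take $d=80/R<8$, and run the algorithm with the uncapped step size in branch (iii). As long as $\|a_t\|=R$, let $Q_t$ be the rotation that takes $a_t$ to $a_1$, and set
$$f_t(x)=\|x\|^2/2,\qquad g_t(x)=q(Q_tx)-1/200.$$
Then $x_t^\star=0$ and $\chi_t\subseteq\cB(0,1)$, so $\chi_t(a_t)=\emptyset$. Also $\delta_t<1/(2R)<\|\nabla g_t(a_t)\|/L_g$, so branch (iii) is used. The step has length $\alpha d=40/R$, and \eqref{eq:line} gives $\|a_{t+1}\|=R$. By induction this continues in every slot. Hence $V_{\bx^\star}=0$, while $R_d(\bx^\star)=101T/2$ and $P_g(\bx^\star)=T$.

\end{document}
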